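\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\eps}{\epsilon}
\newcommand{\im}{\operatorname{Im}}

\title{Does a weak random two--body interaction\\
delocalize typical many--body states?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fermions in $N$ orbitals, at a filling bounded away from zero
and one, with independent random single--particle energies in a band of
fixed width and a Gaussian two--body interaction with matrix elements of
size $U$. For the full two--body random ensemble we assume
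$UN^{5/2}\to\infty$. If matrix elements with a repeated orbital are
omitted, we assume only $UN^3\to\infty$, which says that $U$ is large
compared with the spacing of the two--particle one--hole states. We prove
that all but a vanishing fraction of the eigenstates are then delocalized
over the particle--hole classes: relative to every Slater determinant,
the class index has its ergodic value up to $o(N)$. Any given observable
on finitely many orbitals takes its infinite--temperature value in almost
all eigenstates. If in addition $UN^{3/2}\to0$, quasiparticles at
infinite temperature decay according to the golden rule for any fixed
number of lifetimes. For the ensemble without repeated orbitals, the
exponent $3$ in this last statement is optimal.
\end{abstract}

A mean field plus a random two--body interaction is the standard
statistical model of an excited nucleus, a complex atom or a quantum
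dot~\cite{french,bohigas,bisz}. Its eigenstates are superpositions of
Slater determinants, and a basic question is how far these superpositions
reach. Fix one determinant, and sort all others into classes according to
the number $m$ of particle--hole pairs by which they differ from it. The
interaction changes $m$ by at most two. A state is localized in Fock
space if, for a suitable reference determinant, it stays in classes of
small $m$.

Two influential answers come from simplified models. Altshuler, Gefen,
Kamenev and Levitov~\cite{agkl} replaced the hierarchy of classes by a
Bethe lattice. They predicted that a quasiparticle decays according to
the golden rule when the typical matrix element is large compared with
the spacing of the two--particle one--hole states, and that localization
sets in somewhat below this point. Rupp, Weidenm\"uller and
Richert~\cite{rwr} represented each class by a matrix from the Gaussian
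Orthogonal Ensemble (GOE) and coupled neighboring classes. They concluded
from a sigma model that the rapid growth of the level density with $m$
prevents localization. They also stressed that the proper object of study
is the Hamiltonian with one--body and two--body terms itself, which they
regarded as beyond analytical reach. Numerical and heuristic work has
produced a detailed picture of that
Hamiltonian~\cite{aberg,js,silvestrov,gmp,gmpb,mmta}.

Rigorous results concern other models. Delocalization and eigenstate
thermalization are known when the perturbation is a full random matrix,
see Ref.~\cite{ceh}. The number of independent random variables is then
comparable to the square of the Hilbert--space dimension. For genuine
interactions, the time scale of the golden rule has been reached in
translation--invariant systems. Lukkarinen and Spohn~\cite{ls} treated
the non--linear lattice Schr\"odinger equation over a limited range of
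kinetic times, and Madsen, Nam, Spohn and Tran~\cite{mnst} treated the
lattice Fermi gas, in both cases in the limit of infinite volume. Deng
and Hani~\cite{dh} have covered long times, and the full range of
scalings between coupling and volume, for classical waves. For the
two--body random ensemble we know of no earlier proof of the golden rule,
or of delocalization at weak coupling.

In the present paper we prove both, at infinite temperature and in the
range of couplings specified in Eq.~\eqref{hyp} below. The method uses a
chain of classes and a tree, but both are placed in the space of
operators. Graded by its degree in the two--body matrix elements, this
space is a chain in which only neighboring classes are coupled. The
chaining hypothesis adopted in Ref.~\cite{rwr} is exact there. Inside the
chain lies a subspace spanned by decay trees, and we show that the
couplings leading out of it are negligible for any fixed number of
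lifetimes. The tree expansion of a Heisenberg operator is familiar from
the Sachdev--Ye--Kitaev model~\cite{rss}. The use of a grading by degree
follows work on stochastic dynamics~\cite{lqsy,gp}, and
Lemma~\ref{dress} is a dressing of Schrieffer--Wolff type, close in
spirit to the construction in Ref.~\cite{gp}. The new ingredient is an
error estimate that remains valid when the width of a quasiparticle is
far below the single--particle level spacing.

We take $n$ fermions in $N$ orbitals, with $N\to\infty$ and with the
filling $\nu=n/N$ confined to a compact subset of $(0,1)$. With
$\hat n_j=c_j^\dagger c_j$, the Hamiltonian is
\begin{equation}
H=H_0+V,\qquad H_0=\sum_j\eps_j\hat n_j,\qquad
V=\sum_{i<j,\;k<l}v_{ij,kl}\,c_i^\dagger c_j^\dagger c_lc_k .
\label{ham}
\end{equation}
The $\eps_j$ are independent. Their common density $\rho$ does not depend
on $N$, is bounded and almost everywhere continuous, and vanishes outside
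$[-1,1]$. The $v_{ij,kl}=v_{kl,ij}$ are real centered Gaussian variables,
independent up to this symmetry and independent of the $\eps_j$. We
extend them antisymmetrically in each pair. Their variance is $U^2$ if
the four indices are distinct and at most $U_0^2$ otherwise, where
$U_0\le2U$. In the \emph{full ensemble}, $v$ is a GOE matrix on the
two--particle space and $U_0=\sqrt2\,U$. In the \emph{reduced ensemble}
the terms of Hartree--Fock type are left out, so that $U_0=0$. Our
hypothesis is
\begin{equation}
UN^3\to\infty,\qquad \frac{U_0}{U^2N^{5/2}}\to0 .
\label{hyp}
\end{equation}
For the full ensemble it reads $UN^{5/2}\to\infty$. For the reduced
ensemble it reads $UN^3\to\infty$, which is the condition of
Ref.~\cite{agkl} when all $N$ orbitals are active. There is no upper
bound on $U$, so nearly degenerate orbitals are included.

Let $\rho_3$ be the density of $\eps_1+\eps_2-\eps_3$. It has an
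integrable Fourier transform and is positive on the support of $\rho$. We
put
\begin{equation}
J^2=\tfrac12\nu(1-\nu)U^2N^3,\qquad \gamma=\min(J,J^2),\qquad
\Delta(\eps)-\tfrac i2\Gamma(\eps)
=J^2\int\frac{\rho_3(x)\,dx}{\eps+i0-x}.
\end{equation}
Thus $\Gamma(\eps)=2\pi J^2\rho_3(\eps)$ is the golden--rule width. We
write $\E$ for the ensemble average, $\tau_n$ for the normalized trace
over the $n$--particle states, and $A(t)=e^{iHt}Ae^{-iHt}$. If $D$ is the
set of occupied orbitals of an $n$--particle Slater determinant, the
class index relative to $D$ is the operator
$\hat m_D=\sum_{j\notin D}\hat n_j$. Its ergodic value is
$\tau_n(\hat m_D)=\nu(1-\nu)N$.

We ask three questions. (i) How far do typical eigenstates spread over
the classes? (ii) Does the golden rule describe the decay of a
quasiparticle in the finite system? (iii) Is the spacing of the
two--particle one--hole states really the scale at which it ceases to do
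so? The answers are the following.

\begin{theorem}\label{deloc}
Assume \eqref{hyp}, and let $\{\psi_\alpha\}$ be an orthonormal
eigenbasis of $H$ in the $n$--particle space. Then
\begin{equation}
\E\,\binom Nn^{-1}\sum_\alpha\max_D\,
\bigl\langle\psi_\alpha\big|\bigl(\hat m_D/N-\nu(1-\nu)\bigr)^2
\big|\psi_\alpha\bigr\rangle\to0 .
\label{classes}
\end{equation}
Moreover, for every fixed $r$,
\begin{equation}
\E\,\binom Nn^{-1}\sum_\alpha
\bigl|\langle\psi_\alpha|A|\psi_\alpha\rangle-\tau_n(A)\bigr|^2\to0 ,
\label{eth}
\end{equation}
uniformly over non--random number--conserving operators $A$ of norm at
most one that involve at most $r$ orbitals.
\end{theorem}

\begin{theorem}\label{golden}
Assume \eqref{hyp} and $UN^{3/2}\to0$. For every fixed $t_0$, uniformly
in $0\le t\le t_0/J^2$,
\begin{align}
\E\,\Bigl|\tau_n\bigl(c_1c_1^\dagger(t)\bigr)
-(1-\nu)\,e^{i(\eps_1+\Delta(\eps_1))t-\Gamma(\eps_1)t/2}\Bigr|&\to0,
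\label{amp}\\
\E\,\Bigl|\tau_n\bigl(\hat n_1(t)\hat n_1\bigr)-\nu^2
-\nu(1-\nu)\,e^{-\Gamma(\eps_1)t}\Bigr|&\to0 .
\label{occ}
\end{align}
\end{theorem}

\begin{theorem}\label{frozen}
In the reduced ensemble let $U=N^{-a}$ with a fixed $a>3$. Then
$\E\,\tau_n\bigl((\hat n_1(t)-\hat n_1)^2\bigr)\to0$ uniformly in
$0\le t\le N^{(a-3)/4}/J^2$. In particular, \eqref{occ} fails.
\end{theorem}

Statement \eqref{eth} is the weak form of eigenstate
thermalization~\cite{bkl}. In Theorem~\ref{golden} the ensemble average
stands outside the modulus, so the golden rule holds for individual
realizations.

We turn to the proofs. Throughout, $N$ is large, $\delta=1/40$ (a
possibly smaller value is used for Theorem~\ref{frozen}), and constants
$C$ do not depend on $N$. We put
\[
K=\lceil N^\delta\rceil,\qquad \kappa=U+\sqrt N\,U_0,\qquad
\omega_0=\max(\gamma,\kappa).
\]
Hypothesis \eqref{hyp} gives $\kappa/\gamma\to0$ and hence
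$\omega_0=\gamma$. In Theorem~\ref{frozen} we have $\omega_0=U$. In both
cases $\gamma\ge N^{-C}$, so that
\begin{equation}
J^2\log(1+1/\omega)\le C\gamma\log N\qquad(\omega\ge\gamma).
\label{log}
\end{equation}
If a measure $\sigma$ obeys $\sigma(I)\le A+B\min(|I|,1)$ for all
intervals $I$, then
\begin{equation}
\sup_x\int\frac{d\sigma(y)}{\omega+|x+y|}
\le\int_0^\infty\frac{A+2B\min(s,1)}{(\omega+s)^2}\,ds
=\frac A\omega+2B\log(1+1/\omega).
\label{layer}
\end{equation}

The first lemma counts resonances. A \emph{$p$--form} is a sum
$\sum_j\lambda_j\eps_j$ with $\lambda_j\in\{0,\pm1\}$ and at most $p$
non--zero coefficients.

\begin{lemma}\label{count}
There is an event $\cG$, depending only on the $\eps_j$ and of
probability tending to one, on which the following holds. For $p=1,2,3$
and every interval $I$, at most $C(1+N^{p+\delta}|I|)$ of the $p$--forms
take a value in $I$.
\end{lemma}

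\begin{proof}
Cover $[-3,3]$ by at most $7/\ell$ cells of length $\ell=N^{-p-\delta}$,
and let $q=\lceil5/\delta\rceil$. The coefficient matrix of $q$ linearly
independent forms has a $q\times q$ minor of modulus at least one.
Conditioning on the other variables, we see that all $q$ values lie in a
given cell with probability at most $(\|\rho\|_\infty\ell)^q$. The
probability that this happens for some cell and some $q$ independent
forms is at most $7\ell^{-1}\bigl((3N)^p\|\rho\|_\infty\ell\bigr)^q$,
which tends to zero. On the complementary event the forms in each cell
span a space of dimension less than $q$. Such a space projects
injectively onto fewer than $q$ coordinates, and so contains at most
$3^q$ forms.
\end{proof}

We now set up the chain. Let $\tau$ be the state on Fock space in which
the orbitals are occupied independently with probability $\nu$. Write
$V=\sum_ev_e\Psi_e$, where $e=(ij,kl)$ with $i<j$ and $k<l$. Put
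$\bar e=(kl,ij)$ and $\omega_e=\eps_i+\eps_j-\eps_k-\eps_l$, and write
$v_e=U_e\xi_e$ with standard Gaussian variables $\xi_e=\xi_{\bar e}$. For
fixed $\eps_j$ we consider operators on Fock space that depend
polynomially on the $\xi_e$, with inner product
$\langle A,B\rangle=\E_\xi\,\tau(A^\dagger B)$ and norm $\|\cdot\|$.

A \emph{string} is an ordered product $w=\prod_jw_j$ with
$w_j\in\{1,c_j,c_j^\dagger,\hat n_j-\nu\}$. Its support is the set of $j$
with $w_j\ne1$. The products $hw$, where $h$ is a product of Hermite
polynomials in the $\xi_e$, form an orthogonal basis. For $k\ge1$ let
$\cF_k$ be the span of those $hw$ for which $h$ has degree at most $k$
and the support of $w$ has at most $4k$ elements.

To return to fixed particle number we use the seminorm
\[
\|A\|_*^2=\max_{|n'-n|\le\sqrt N}
\E\bigl[1_{\cG}\,\tau_{n'}(A^\dagger A)\bigr].
\]
It is invariant under time evolution. It is controlled by the following
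lemma, whose proof is a standard use of Markov's inequality for
polynomials~\cite{ez}.

\begin{lemma}\label{canon}
If $A$ takes values in $\cF_k$, then
$\|A\|_*^2\le Ck^2\,\E\bigl[1_{\cG}\|A\|^2\bigr]$.
\end{lemma}

\begin{proof}
For each realization, $f(n')=\tau_{n'}(A^\dagger A)$ is a polynomial in
$n'$ of degree at most $8k$, non--negative at $n'=0,\dots,N$. Its
binomial average is $\tau(A^\dagger A)$. Let $M=\lfloor\sqrt N\rfloor$
and $I=[n-M,n+M]$. The mean of $f$ over the integers in $I$ is at most
$C\tau(A^\dagger A)$. If $M\le256k^2$, the claim follows at once.
Otherwise Markov's inequality $\max_I|f'|\le(8k)^2M^{-1}\max_I|f|$ shows
that $|f|\ge\frac12\max_I|f|$ on a subinterval of length $M/(128k^2)$.
This subinterval contains at least $M/(256k^2)$ integers, and the claim
follows again.
\end{proof}

Let $L=[H,\cdot\,]-\eps$, where $\eps=\eps_1$ except in the proof of
Theorem~\ref{frozen}. Multiplication by $\xi_e$ equals $a_e^*+a_e$, where
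$a_e^*$ and $a_e$ raise and lower the Hermite degree in $\xi_e$. With
$D_e=[\Psi_e,\cdot\,]$ we have
\begin{equation}
L=L_0+L_++L_-,\qquad L_0=[H_0,\cdot\,]-\eps,\qquad
L_+=\sum_eU_ea_e^*D_e,\qquad L_-=\sum_eU_ea_eD_e .
\end{equation}
Since $\Psi_e$ commutes with the density matrix of $\tau$, we have
$\|D_e\|\le2$ and $D_e^*=D_{\bar e}$, and therefore $L_-=L_+^*$. The map
$D_e$ changes a string only on the indices of $e$, and annihilates it
unless $e$ meets its support. The operator $L_0$ is diagonal in our
basis, $|L_0|\le Ck$ on $\cF_k$, and $L_0D_e=D_e(L_0+\omega_e)$.

An orbital is \emph{used} by $hw$ if it is orbital $1$, lies in the
support of $w$, or is an index of a variable that occurs in $h$. In the
sum defining $L_+(hw)$, we call the term $e$ \emph{regular} if it has
four distinct indices, exactly one of which is used. The regular terms
define an operator $L_+^{\rm reg}$ and the remaining terms an operator
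$Z_+$. Their adjoints are denoted by $L_-^{\rm reg}$ and $Z_-$. All these
operators map $\cF_k$ into $\cF_{k+1}$.

In general $Z_+$ is not small in norm compared with $\gamma$. Most of its
weight is far off the energy shell, however. To exploit this we introduce
\[
W=\omega_0+|L_0|,\qquad \Pi=1\bigl(|L_0|>\gamma\sqrt N\bigr),\qquad
\theta=\kappa/\gamma+N^{-1/5}.
\]

\begin{lemma}\label{bounds}
On $\cG$, for $f\in\cF_k$,
\begin{equation}
\|W^{-1/2}L_+f\|\le CkN^\delta\omega_0^{1/2}\|f\| .
\label{b1}
\end{equation}
Under \eqref{hyp} we also have
\begin{align}
\|(1-\Pi)Z_+f\|&\le Ck^{3/2}\,\theta\gamma\,\|f\|,\label{b2}\\
\|W^{-1/2}\Pi Z_+f\|&\le Ck^{3/2}N^{-1/4}\gamma^{1/2}\|f\|,\label{b3}\\
\|Z_-f\|&\le Ck^{3/2}\bigl(\theta\gamma\|f\|
+N^{-1/4}\gamma^{1/2}\|W^{1/2}f\|\bigr).\label{b4}
\end{align}
\end{lemma}

\begin{proof}
Let $L'$ be $L_+$ or $Z_+$. Let $P_e$ project onto the basis vectors $hw$
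for which $e$ meets the support of $w$ and, in the case of $Z_+$, is not
regular. For a bounded function $\varphi$,
\[
\varphi(L_0)L'f=\sum_eU_ea_e^*D_e\,\varphi(L_0+\omega_e)P_ef .
\]
The operator $\sum_ea_e^*a_e$ is at most twice the degree. By duality,
$\|\sum_ea_e^*y_e\|^2\le2(k+1)\sum_e\|y_e\|^2$ for vectors $y_e$ of
degree at most $k$. Hence
\begin{equation}
\|\varphi(L_0)L'f\|^2\le8(k+1)\|f\|^2\,
\sup_{x,\sigma}\int|\varphi(x+y)|^2\,d\sigma(y).
\label{master}
\end{equation}
Here $\sigma$ runs over the measures $\sum_eU_e^2\delta_{\omega_e}$, the
sum being over the $e$ selected by one basis vector of $\cF_k$.

Such a vector uses at most $8k+1$ orbitals. A selected term with four
distinct indices is determined by one used index, a sign and a $3$--form.
If it is not regular, it is determined by two used indices, two signs and
a $2$--form. Next consider a term made of the pairs $\{i,j\}$ and
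$\{i,l\}$ with $j\ne l$, so that $\omega_e=\eps_j-\eps_l$. If $i$ lies in
the support, we count these terms by Lemma~\ref{count} with $p=2$. If $j$
or $l$ does, we use $p=1$ and allow $N$ values of $i$. Finally, at most
$4kN$ selected terms have two equal pairs. Since $|\omega_e|\le4$ and
$U_0^2N^3\le4U^2N^3\le CJ^2$, we obtain
\[
\sigma(I)\le
\begin{cases}
Ck\,\bigl(\kappa^2+J^2N^{\delta}\min(|I|,1)\bigr)&\text{for }L_+,\\[2pt]
Ck^2\bigl(\kappa^2+J^2N^{\delta-1}\min(|I|,1)\bigr)&\text{for }Z_+.
\end{cases}
\]
Now \eqref{b1} follows from \eqref{master}, \eqref{layer} and
\eqref{log}. For \eqref{b2} we use
$J^2\min(\gamma\sqrt N,1)\le\gamma^2\sqrt N$. For \eqref{b3} we use
$W^{-1}\Pi\le2(\gamma\sqrt N+|L_0|)^{-1}$ and apply \eqref{layer} and
\eqref{log} with $\omega=\gamma\sqrt N$. The bound \eqref{b4} is dual to
\eqref{b2} and \eqref{b3}, applied on $\cF_{k+1}$.
\end{proof}

An off--shell term can be removed by adding a small cloud of virtual
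excitations. The next lemma constructs this cloud class by class.

\begin{lemma}\label{dress}
On $\cG$, every $y\in\cF_{K+1}$ can be written as $y=Lu+y'$, where
$u,y'\in\cF_{3K}$ depend linearly on $y$ and
\begin{equation}
\omega_0\|u\|+\|y'\|\le CN^{2\delta}\omega_0^{1/2}\|W^{-1/2}y\| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{b1}, $\|W^{-1/2}L_+f\|\le\Lambda\omega_0^{1/2}\|f\|$ on
$\cF_{3K}$, with $\Lambda=CN^{2\delta}\ge1$. By duality,
$\|L_-f\|\le\Lambda\omega_0^{1/2}\|W^{1/2}f\|$ on $\cF_{3K-1}$. Let
$Q=1(|L_0|>16\Lambda^2\omega_0)$, and define
\[
y_0=y,\qquad u_j=L_0^{-1}Qy_j,\qquad y_{j+1}=-L_+u_j
\qquad(0\le j<K).
\]
Then $y_j=Lu_j+y_{j+1}+(1-Q)y_j-L_-u_j$. We may therefore take
\[
u=\sum_{j<K}u_j,\qquad
y'=y_K+\sum_{j<K}\bigl((1-Q)y_j-L_-u_j\bigr).
\]
Put $x_j=\|W^{-1/2}y_j\|$. We have $\|W^{1/2}u_j\|\le2x_j$ and
$\|u_j\|\le x_j/(2\Lambda\omega_0^{1/2})$, so that $x_{j+1}\le x_j/2$.
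Furthermore $\|(1-Q)y_j\|\le5\Lambda\omega_0^{1/2}x_j$ and
$\|L_-u_j\|\le2\Lambda\omega_0^{1/2}x_j$. Finally,
$\|y_K\|\le(\omega_0+CK)^{1/2}2^{-K}x_0\le\omega_0^{1/2}x_0$, because
$\omega_0\ge N^{-C}$. Summation over $j$ gives the claim.
\end{proof}

We next describe the limiting dynamics of the regular terms. The tree of
generation $0$ is a single vertex, the root, with sign $+$ and energy
$\eps\in[-1,1]$. A tree of generation $k+1$ arises from one of generation
$k$ when a leaf receives three ordered children. The first two have the
sign of the parent and the third has the opposite sign. Each vertex other
than the root carries an energy distributed according to $\rho$. Let
$\cT$ be the direct sum, over all shapes of trees, of the corresponding
spaces $L^2(\rho^{\otimes3k})$. We write $\sk$ for the generation
operator, $\phi_k$ for the component of $\phi$ in generation $k$, and
$\Omega$ for the unit vector of generation $0$.

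On $\cT$ we define $\cL=\cL_0+\cL_++\cL_-$. The operator $\cL_0$
multiplies by the signed sum of the energies of the leaves. We put
$(\cL_+\phi)(T)=J\sum_{T'}\phi(T')$, where $T'$ runs over the trees
obtained from $T$ by deleting three sibling leaves. The adjoint $\cL_-$
gives $J$ times the sum, over the leaves of $T$, of the average of $\phi$
over the energies of three children attached to that leaf. A tree of
generation $k$ has $2k+1$ leaves and at most $k$ triples of sibling
leaves. By the Cauchy--Schwarz inequality,
\begin{equation}
\|\varphi(\cL_0)\cL_+\phi_k\|^2\le(k+1)(2k+1)J^2\|\phi_k\|^2\,
\sup_{x,\pm}\int|\varphi(x\pm y)|^2\rho(y)\,dy .
\label{treebound}
\end{equation}
With $\varphi=1$ this shows that vectors with finitely many generations
are analytic vectors, so $\cL$ is essentially self--adjoint on them. We
put
\[
\phi(t)=e^{it\cL}\Omega,\qquad g_\eps(t)=\langle\Omega,\phi(t)\rangle,
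\qquad \bar g(t)^2=\int|g_\eps(t)|^2\rho(\eps)\,d\eps .
\]

\begin{lemma}\label{tree}
The following statements hold, with constants independent of $J>0$ and of
$\eps$.
\begin{enumerate}
\item[(a)] For $0\le\gamma t\le t_0$ and $p\ge0$ we have
$\|(1+\sk)^p\phi(t)\|\le C(p,t_0)$ and
$\|e^{-i\eps t}\phi(t)-\Omega\|^2\le C\gamma t$.
\item[(b)] For $t_0\ge1$ we have
$(\gamma/t_0)\int_0^{t_0/\gamma}\bar g(t)^2\,dt\le Ct_0^{-1/3}$.
\item[(c)] For fixed $\eps$ and $J\to0$ we have
$g_\eps(t)-e^{i(\eps+\Delta(\eps))t-\Gamma(\eps)t/2}\to0$, uniformly in
$0\le J^2t\le t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Splitting off the root gives $\cT=\mathbb C\Omega\oplus\cK^{\otimes3}$,
where $\cK=L^2(\rho;\cT)$. Let $\cM$ act on $\cK$ as $\cL$ in each fiber,
the fiber variable being the energy of the root. Reversing the signs of
all vertices turns $\cM$ into $\cM'=-(-1)^{\sk}\cM(-1)^{\sk}$. Let
$\mathbf 1\in\cK$ be the constant function $\Omega$. Then $\cL$ consists
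of the number $\eps$ on $\Omega$, the sum of $\cM$, $\cM$ and $\cM'$
acting on the three factors, and a matrix element $J$ between $\Omega$
and $\mathbf 1^{\otimes3}$. With $\chi(s)=e^{is\cM}\mathbf 1$ and
$\chi'(s)=e^{is\cM'}\mathbf 1$, it follows that
\begin{equation}
\phi(t)=g_\eps(t)\,\Omega\;\oplus\;
iJ\int_0^tg_\eps(t-s)\,\chi(s)\otimes\chi(s)\otimes\chi'(s)\,ds .
\label{recursion}
\end{equation}
Let $\mu_\eps$ be the spectral measure of $\Omega$, let
$\mu=\int\mu_\eps\,\rho(\eps)\,d\eps$, and let
$\mu_3=\mu*\mu*\check\mu$, where $\check\mu$ is the reflection of $\mu$.
For $\im z>0$, the Schur complement formula gives
\begin{equation}
G_\eps(z):=\int\frac{d\mu_\eps(x)}{z-x}=\frac1{z-\eps-\Sigma(z)},\qquad
\Sigma(z)=J^2\int\frac{d\mu_3(x)}{z-x}.
\label{sd}
\end{equation}
This is an equation of Sachdev--Ye type~\cite{sy}. Averaging over $\eps$
yields
\begin{equation}
\int\frac{d\mu(x)}{z-x}=\int\frac{\rho(x)\,dx}{z-\Sigma(z)-x}.
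\label{subord}
\end{equation}
Since $\im\Sigma\le0$, the measure $\mu$ has a density bounded by
$\|\rho\|_\infty$. Plancherel's theorem now has two consequences. First,
the Fourier transform of $\mu_3$ obeys
$\int|\hat\mu_3|\le\int|\hat\mu|^2\le C$. Second, for any function $y(s)$
with values in a Hilbert space,
\begin{equation}
\Bigl\|\int_0^ty(s)\otimes\chi(s)\,ds\Bigr\|^2
=\int\Bigl\|\int_0^ty(s)e^{isx}ds\Bigr\|^2d\mu(x)
\le C\min(1,t)\int_0^t\|y(s)\|^2ds .
\label{bessel}
\end{equation}
The bound with the factor $t$ is the Cauchy--Schwarz inequality.

(a) Let $q(k)=\min(1+k,M)^p$ and
$F(t)=\sup_\eps\|q(\sk)\phi(t)\|^2$. We have
$q(1+k_1+k_2+k_3)^2\le9^p\sum_bq(k_b)^2$. In \eqref{recursion} we thus
put the weight on one of the three factors, and apply \eqref{bessel} to
an unweighted factor $\chi$. Since $\cL$ is real,
$\|q(\sk)\chi'(s)\|^2=\|q(\sk)\chi(s)\|^2\le F(s)$. We obtain
\[
F(t)\le1+C\,9^pJ^2\min(1,t)\int_0^tF(s)\,ds .
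\]
For $\gamma t\le t_0$ we have $J^2\min(1,t)\le(1+t_0)\gamma$. Gronwall's
inequality and the limit $M\to\infty$ give the first bound. For the
second we use
$\dot g_\eps=i\eps g_\eps-J^2\int_0^tg_\eps(t-s)\hat\mu_3(s)\,ds$. It
gives $|\partial_t(e^{-i\eps t}g_\eps)|\le CJ^2\min(1,t)\le C\gamma$ for
$\gamma t\le1$, and hence $|1-e^{-i\eps t}g_\eps(t)|\le C\gamma t$ for
all $t\ge0$.

(b) Put $\eta=\gamma/t_0$. Let $f$ and $f_3$ be the convolutions of $\mu$
and $\mu_3$ with the Lorentzian of half--width $\eta$. By \eqref{sd},
$|G_\eps|^2=-\im G_\eps/(\eta+\pi J^2f_3)$ at $z=x+i\eta$. Plancherel's
theorem therefore gives
\[
2\eta\int_0^\infty e^{-2\eta t}\,\bar g(t)^2\,dt
=\int\frac{\eta f(x)}{\eta+\pi J^2f_3(x)}\,dx .
\]
Let $R=2(1+J)t_0^{1/3}$. The second moment of $\mu$ is at most $1+J^2$.
Hence $\mu([-R,R])\ge\frac12$, and the region $|x|>R$ contributes at most
$Ct_0^{-1/3}$. Let $f_0$ be the integrand on the right, restricted to
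$[-R,R]$. Since $f_0\le f$ and $f_3=\mu*f*\check\mu$,
\[
\frac\eta{\pi J^2}\ge\int f_3f_0=\int(\mu*f)(\mu*f_0)
\ge\int_{-2R}^{2R}(\mu*f_0)^2
\ge\frac1{4R}\Bigl(\frac12\int f_0\Bigr)^2 .
\]
As $(1+J)\gamma\le2J^2$, we get $\int f_0\le Ct_0^{-1/3}$. This
proves~(b).

(c) We have $|\Sigma|\le J^2\int|\hat\mu_3|\le CJ^2$. By \eqref{subord},
the density of $\mu$ at almost every $x$ is a limit of values of the
Poisson integral of $\rho$ at points within distance $CJ^2$ of $x$. Along
any sequence $J\to0$ it therefore tends to $\rho$ almost everywhere. By
Scheff\'e's lemma and boundedness it converges in $L^2$. Hence
$\hat\mu_3\to\hat\rho_3$ in $L^1$, and $\Sigma/J^2$ converges uniformly
to the Stieltjes transform of $\rho_3$, which is continuous up to the
real axis. By \eqref{sd}, for $\im\zeta>0$,
\[
J^2G_\eps(\eps+J^2\zeta)\to
\Bigl(\zeta-\int\frac{\rho_3(x)\,dx}{\eps+i0-x}\Bigr)^{-1}.
\]
The rescaled measures $\mu_\eps$ thus converge weakly to the Lorentzian
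with this Stieltjes transform. Their characteristic functions converge
locally uniformly, which is~(c).
\end{proof}

We now embed the trees into the chain. From here until the proof of
Theorem~\ref{frozen} we assume \eqref{hyp}. A \emph{labelled tree}
assigns distinct orbitals to the vertices, with orbital $1$ at the root.
We identify labelled trees that differ by exchanging, at some vertices,
the subtrees of the first two children. A function in $\cT$ that is
invariant under these exchanges is called symmetric. The operators
$\cL_0$ and $\cL_\pm$ preserve symmetry, so $\phi(t)$ is symmetric.

To a labelled tree $T$ we assign an operator $X_T$. We start from
$c_1^\dagger$. Whenever a leaf $a$ receives children $i,j,l$, we
substitute
\begin{equation}
c_a^\dagger\to\xi_{ij,al}\,c_i^\dagger c_j^\dagger c_l
\qquad\text{or}\qquad
c_a\to\xi_{ij,al}\,c_ic_jc_l^\dagger ,
\label{subst}
\end{equation}
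where $\xi_{ij,al}=v_{ij,al}/U$. The right--hand sides, multiplied by
$U$, are the terms with distinct indices in $[V,c_a^\dagger]$ and
$[V,c_a]$. An exchange of the first two subtrees changes the sign of
$\xi$ and the order of two anticommuting factors, so $X_T$ is well
defined. Its Gaussian factor determines $T$. The $X_T$ are therefore
distinct basis vectors up to sign, and in generation $k$ they obey
$\|X_T\|^2=(1-\nu)(\nu(1-\nu))^k$. For symmetric $\phi$ we define
\[
\iota\phi_k=(U/J)^k\sum_{T\text{ of generation }k}\phi_k(T)\,X_T ,
\]
where $\phi_k$ is evaluated at the energies of the labels. We write $\E'$
for the average over $\eps_2,\dots,\eps_N$, and on $\cT$ we put
$W=\gamma+|\cL_0-\eps_1|$.

\begin{lemma}\label{embed}
For symmetric $\phi$ and $k\le K+1$ we have
$\E'\|\iota\phi_k\|^2\le\|\phi_k\|^2$ and
$W^{1/2}\iota\phi_k=\iota W^{1/2}\phi_k$. Moreover
\begin{equation}
L\iota\phi_k=\iota(\cL-\eps_1)\phi_k+(Z_++Z_-)\iota\phi_k+\mathcal R\phi_k ,
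\label{intertwine}
\end{equation}
where $\mathcal R\phi_k\in\cF_{k+1}$ and
\begin{equation}
\bigl(\E'\|\mathcal R\phi_k\|^2\bigr)^{1/2}\le Ck\bigl(\theta\gamma\|\phi_k\|
+N^{-1/4}\gamma^{1/2}\|W^{1/2}\phi_k\|\bigr).
\label{b5}
\end{equation}
\end{lemma}

\begin{proof}
We have $(U/J)^{2k}\|X_T\|^2\le(2/N^3)^k$. Each labelled tree has $2^k$
ordered versions, and each shape has at most $N^{3k}$ labellings. This
gives the norm bound. By construction,
$L_0\iota=\iota(\cL_0-\eps_1)$. A regular term acts on $X_T$ through a
single leaf by the substitution \eqref{subst}, so that
$L_+^{\rm reg}\iota=\iota\cL_+$.

Next we compute $L_-^{\rm reg}X_T$. Suppose that
$\langle L_+^{\rm reg}(hw),X_T\rangle\ne0$. Then $h$ arises from the
Gaussian factor of $X_T$ by deleting one variable $\xi_e$, and three
indices of $e$ are unused by $hw$. The parent $a$ in $e$ is the root or
occurs in $h$. Hence the three children are unused, and they are leaves
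of $T$. Let $T'$ be the tree without them. The string $w$ agrees with
that of $X_{T'}$ except possibly at $a$. Assign charge $1$ to
$c_j^\dagger$, charge $-1$ to $c_j$, and charge $0$ to the other two
factors. At each orbital, $D_e$ adds the charge of $\Psi_e$. The charges
of the children decide between $e$ and $\bar e$, and the charge at $a$
then forces $w_a$ to be the factor that occurs in $X_{T'}$. Thus
$hw=\pm X_{T'}$. Comparing norms, we find
\[
L_-^{\rm reg}X_T=U\nu(1-\nu)\sum_{T'}X_{T'},
\]
where $T'$ runs over the trees obtained by deleting three sibling leaves.

Since $U^2\nu(1-\nu)/(2J)=J/N^3$, this gives \eqref{intertwine} with
$\mathcal R\phi_0=0$ and
\[
\mathcal R\phi_k=(U/J)^{k-1}\sum_{T'}X_{T'}\sum_{a}J\,d_{T',a},\qquad
d_{T',a}=N^{-3}\sum_{i,j,l}F(\eps_i,\eps_j,\eps_l)-\langle F\rangle .
\]
Here $T'$ has generation $k-1$ and $a$ is a leaf of $T'$. The function
$F$ is $\phi_k$, regarded as a function of the energies of three children
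of $a$, and $\langle\cdot\rangle$ is the average over these three
energies. The last sum runs over ordered triples of distinct orbitals
outside $T'$.

Condition on the energies in $T'$, and let $F_b$ be the average of $F$
over its $b$--th argument. There are $N^3(1-O(k/N))$ triples. Disjoint
triples are independent, and $O(N^3)$ pairs of triples have the same
index set. In each of the remaining $O(N^5)$ pairs, both triples have an
index which the other lacks, and we average over these two energies
first. Since $k^2\le N$, the conditional mean of $|d_{T',a}|^2$ is at
most
\[
CN^{-3}\langle|F|^2\rangle+CN^{-1}\max_b\langle|F_b|^2\rangle .
\]
By the Cauchy--Schwarz inequality and \eqref{layer},
$\langle|F_b|^2\rangle\le C\log(1+1/\gamma)\langle W|F|^2\rangle$. Now
$T'$ has $2k-1$ leaves, and each shape of generation $k$ arises from at
most $k$ choices of a shape of generation $k-1$ and a leaf. With
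\eqref{log} we obtain
\[
\E'\|\mathcal R\phi_k\|^2\le Ck^2\bigl(U^2\|\phi_k\|^2
+N^{-1}\gamma\log N\,\|W^{1/2}\phi_k\|^2\bigr).
\]
Since $U\le\theta\gamma$, this implies \eqref{b5}.
\end{proof}

We can now compare the exact Heisenberg operator with the tree dynamics.
Let $P$ project onto the generations $k\le K$.

\begin{lemma}\label{approx}
For every fixed $t_0$ we have $\|c_1^\dagger(t)-\iota P\phi(t)\|_*\to0$,
uniformly in $0\le\gamma t\le t_0$.
\end{lemma}

\begin{proof}
Constants may now depend on $t_0$, and all bounds in $\cT$ are uniform in
$\eps_1$. Fix $0<\lambda\le1$. Choose a smooth probability density $b$
supported in $[0,\lambda/\gamma]$ with $\int|b'|\le C\gamma/\lambda$, and
put
\[
\tilde\phi(t)=\int b(s)\,e^{-i\eps_1(t+s)}\phi(t+s)\,ds,\qquad
\Phi(t)=\iota P\tilde\phi(t).
\]
Then $(\cL-\eps_1+i\partial_t)\tilde\phi=0$ and
$\|\partial_t\tilde\phi\|\le C_\lambda\gamma$. By Lemma~\ref{tree}(a),
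$\|\tilde\phi_k\|\le C_p(1+k)^{-p}$ for all $p$, and
$\|\tilde\phi-e^{-i\eps_1t}\phi\|\le C\lambda^{1/2}$. The inequality
$\|(1+\sk)^2f\|^2\le\|f\|\,\|(1+\sk)^4f\|$ and Lemmas~\ref{canon}
and~\ref{embed} then give
\begin{equation}
\|\Phi(t)-e^{-i\eps_1t}\,\iota P\phi(t)\|_*\le C\lambda^{1/4}.
\label{smooth}
\end{equation}

We first show that $\tilde\phi$ stays close to the energy shell. By
\eqref{treebound}, \eqref{layer} and \eqref{log}, the bound \eqref{b1}
also holds in $\cT$, if $\cF_k$ is read as the sum of the generations up
to $k$. The proof of Lemma~\ref{dress} therefore applies to
$\cL-\eps_1$. With $y=WP\tilde\phi$ it gives
\[
\|W^{1/2}P\tilde\phi\|^2
=\langle u,(\cL-\eps_1)\tilde\phi\rangle+\langle y',\tilde\phi\rangle
\le C_\lambda N^{2\delta}\gamma^{1/2}\|W^{1/2}P\tilde\phi\| .
\]
Hence $\|W^{1/2}\tilde\phi_k\|\le C_\lambda N^{2\delta}\gamma^{1/2}$ for
$k\le K$.

By \eqref{intertwine}, $(L+i\partial_t)\Phi=\Pi Z_+\Phi+z$, where
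\[
z=(1-\Pi)Z_+\Phi+Z_-\Phi+\mathcal RP\tilde\phi
+\iota\bigl(\cL_+\tilde\phi_K-\cL_-\tilde\phi_{K+1}\bigr).
\]
We apply \eqref{b2}, \eqref{b4}, \eqref{b5} and Lemma~\ref{canon} to each
generation separately, and find
\[
\|z\|_*\le\sum_{k\le K}(1+k)^{5/2}
\bigl(C_p\theta\gamma(1+k)^{-p}+C_\lambda\gamma N^{2\delta-1/4}\bigr)
+C_pJK^{2-p}
\le C_\lambda\gamma\,(\theta+N^{-1/10}).
\]
In the last step we used $J\le C\gamma N^{3/2}$ and took $p$ large.

The remaining term is removed by Lemma~\ref{dress}. Write
$\Pi Z_+\Phi=Lu+y'$. The maps that produce $u$ and $y'$ are linear and do
not depend on time. Applying \eqref{b3} to $\Phi$ and $\partial_t\Phi$,
and then Lemma~\ref{canon}, we get
\[
\gamma\|u\|_*+\|\partial_tu\|_*+\|y'\|_*
\le C_\lambda\gamma K^{5/2}N^{2\delta-1/4}
\le C_\lambda\gamma N^{-1/10}.
\]
Now $(L+i\partial_t)(\Phi-u)=z+y'-i\partial_tu$. The evolution
$e^{itL}A=e^{-i\eps_1t}A(t)$ preserves $\|\cdot\|_*$, and
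$\iota\Omega=c_1^\dagger$. Duhamel's formula, with \eqref{smooth} at the
times $0$ and $t$, yields
\[
\|c_1^\dagger(t)-\iota P\phi(t)\|_*
\le C\lambda^{1/4}+C_\lambda(\theta+N^{-1/10}).
\]
We let $N\to\infty$ and then $\lambda\to0$.
\end{proof}

Theorems~\ref{deloc} and~\ref{golden} rest on one consequence of
Lemma~\ref{approx}. Let $S$ be a set of orbitals of fixed size that
contains orbital $1$. Among the labellings of a shape of generation $k$,
a fraction at most $3k|S|/(N-1)$ has a label from $S$ away from the root.
By Lemmas~\ref{canon} and~\ref{tree}(a), these trees contribute
$O(N^{-1/2})$ to $\iota P\phi(t)$ in the seminorm $\|\cdot\|_*$. For
$k\ge1$ the root does not occur in the string of $X_T$. Our assumptions
are invariant under relabelling of the orbitals. Therefore, for every
$j\in S$ and uniformly in $0\le\gamma t\le t_0$,
\begin{equation}
\bigl\|c_j^\dagger(t)-g_{\eps_j}(t)\,c_j^\dagger-Y_j(t)\bigr\|_*\to0,
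\label{escape}
\end{equation}
where $Y_j(t)$ involves no orbital of $S$. The quantities in the theorems
are bounded, so we may ignore the complement of $\cG$.

\begin{proof}[Proof of Theorem~\ref{deloc}]
We begin with \eqref{eth}. After subtracting a constant we have
$\tau_n(A)=0$, and $A$ has operator norm at most two. Fix $q$, and let
$S$ consist of $q$ disjoint blocks of $r$ orbitals, the first of which
carries $A$. Let $B_b$ be the unitary operator that exchanges the first
block with the $b$--th. It conserves particle number and involves only
orbitals of $S$, so it commutes with every $Y_j(t)$. By \eqref{escape},
\[
\|[c_j^\dagger(t),B_b]\|_*\le2\bar g(t)+o(1)\qquad(j\in S).
\]
The same holds with $B_b^\dagger$ in place of $B_b$. Expand $A$ in
monomials of degree at most $2r$ in the $c_j$ and $c_j^\dagger$, and
apply the Leibniz rule to $[A(t),B_b]$. Each term contains one commutator
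as above, or its adjoint, multiplied by operators of norm at most one.
The commutator acts between sectors with particle numbers within $2r$ of
$n$, whose dimensions have bounded ratios. Hence
\[
\E\,\bigl|\tau_n(A(t)^\dagger A)-\tau_n(A(t)^\dagger B_bAB_b^\dagger)\bigr|
\le C_r\bar g(t)+o(1),
\]
with $C_r$ independent of $q$ and $t_0$.

On a bounded number of orbitals, $\tau_n$ differs from the product state
$\tau$ by $O(1/N)$. The mean $A'=q^{-1}\sum_bB_bAB_b^\dagger$ therefore
obeys $\tau_n(A'^\dagger A')\le4/q+o(1)$. Averaging over $b$, we conclude
that
\[
\E\,|\tau_n(A(t)^\dagger A)|\le C_r\bar g(t)+Cq^{-1/2}+o(1).
\]
The average $\bar A$ of $A(t)$ over $0\le t\le t_0/\gamma$ has the same
diagonal matrix elements as $A$ in the basis $\{\psi_\alpha\}$. Thus the
left--hand side of \eqref{eth} is at most
\[
\E\,\tau_n(\bar A^\dagger\bar A)
\le\frac{2\gamma}{t_0}\int_0^{t_0/\gamma}\E\,|\tau_n(A(t)^\dagger A)|\,dt
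\le C_rt_0^{-1/6}+Cq^{-1/2}+o(1),
\]
by Lemma~\ref{tree}(b). We let $N\to\infty$ and then $q,t_0\to\infty$.

For \eqref{classes} we note that
$\hat m_D-\nu(1-\nu)N=\sum_{j\notin D}(\hat n_j-\nu)$. The maximum over
$D$ is therefore at most
\[
\frac1N+\frac1{N^2}\sum_{i\ne j}
\bigl|\langle\psi_\alpha|(\hat n_i-\nu)(\hat n_j-\nu)|\psi_\alpha\rangle\bigr| .
\]
For $i\ne j$ we have $\tau_n((\hat n_i-\nu)(\hat n_j-\nu))=O(1/N)$. The
claim follows from \eqref{eth} with $r=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{golden}]
Here $J\to0$ and $\gamma=J^2$. Apply \eqref{escape} with $j=1$ and
$|S|=q$, and write $g=g_{\eps_1}(t)$ and $Y=Y_1(t)$. All errors $o(1)$
are meant in the mean. An operator that changes the occupation of orbital
$1$ has zero trace. Hence $\tau_n(c_1c_1^\dagger(t))=(1-\nu)g+o(1)$.
Inserting \eqref{escape} into $\hat n_1(t)=1-c_1(t)c_1^\dagger(t)$, we
find in the same way
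\[
\tau_n\bigl(\hat n_1(t)(\hat n_1-\nu)\bigr)
=\nu(1-\nu)|g|^2-\tau_n\bigl(Y^\dagger Y(\hat n_1-\nu)\bigr)+o(1).
\]
Since $Y$ commutes with the permutations of $S$, we may replace
$\hat n_1-\nu$ in the last trace by $q^{-1}\sum_{j\in S}(\hat n_j-\nu)$.
By \eqref{escape} we may then replace $Y$ by
$c_1^\dagger(t)-gc_1^\dagger$, which has operator norm at most two. The
modulus of the trace is thus at most $Cq^{-1/2}+o(1)$, with $q$
arbitrary. Lemma~\ref{tree}(c) and dominated convergence in $\eps_1$
complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{frozen}]
Put $d=UN^3=N^{3-a}$ and $\delta=\min(1/40,(a-3)/32)$. Then $\gamma=J^2$
is of order $Ud$, and $\omega_0=U$. We take $\eps=0$, so that
$L=[H,\cdot\,]$. Lemmas~\ref{count}, \ref{canon} and~\ref{dress} and the
bound \eqref{b1} apply. We shrink $\cG$ by requiring
$|\omega_e|\ge N^{-3-\delta}$ for all terms $e$ of $V$ that contain
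orbital $1$. This costs a probability $O(N^{-\delta})$.

Define $s_e\in\{0,\pm1\}$ by $[\hat n_1,\Psi_e]=s_e\Psi_e$, and put
$f=\sum_{e:\,s_e\ne0}v_es_e\omega_e^{-1}\Psi_e$. Then
$[H_0,f]=-[V,\hat n_1]$, and
\[
y:=L(\hat n_1+f)
=\sum_{e:\,s_e\ne0}\sum_{e'}v_ev_{e'}\frac{s_e}{\omega_e}[\Psi_{e'},\Psi_e]
\in\cF_2 .
\]
The terms with $e'=e$ vanish. Those with $e'=\bar e$ cancel in pairs,
because $s_{\bar e}/\omega_{\bar e}=s_e/\omega_e$. There remain $O(N^6)$
pairs in which $e'$ meets $e$. For these, $\omega_e$ and $\omega_{e'}$
are linearly independent forms with a bounded joint density, and each
product $\xi_e\xi_{e'}$ occurs a bounded number of times. Therefore
$\E[1_{\cG}\|f\|^2]\le CU^2N^{6+\delta}=Cd^2N^\delta$, and
\[
\E\bigl[1_{\cG}\|W^{-1/2}y\|^2\bigr]
\le CU^4\sum_{e,e'}\E\,
\frac{1(|\omega_e|\ge N^{-3-\delta})}{\omega_e^2\,(U+|\omega_e+\omega_{e'}|)}
\le C\gamma d^2N^\delta\log N .
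\]
Lemmas~\ref{dress} and~\ref{canon} give $y=Lu+y'$ with
$\|u\|_*\le CN^{4\delta}d^{3/2}$ and
$\|y'\|_*\le CN^{4\delta}\gamma d^{1/2}$. Since $L(\hat n_1+f-u)=y'$,
\[
\|\hat n_1(t)-\hat n_1\|_*\le2\|f-u\|_*+t\|y'\|_*
\le CN^{4\delta}d^{1/2}(1+\gamma t).
\]
For $\gamma t\le d^{-1/4}$ this is at most $Cd^{1/8}$, which tends to
zero.
\end{proof}

Theorem~\ref{deloc} confirms the conclusion of Ref.~\cite{rwr} for
typical states of the two--body Hamiltonian in the range \eqref{hyp}. The
simplified models of Refs.~\cite{agkl} and~\cite{rwr} differ mainly in
their treatment of couplings that do not create new particle--hole pairs.
The first drops them and the second takes them to mix each class
completely. In the chain of operators the corresponding terms, which
rescatter excitations that are already present, belong to $Z_\pm$.
Lemma~\ref{approx} shows that they have no effect in the limit during any
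fixed number of lifetimes. Successive decays alone remove the memory of
the occupation numbers, and this already forces the eigenstates to
spread.

The results have definite limits. They concern almost all eigenstates,
and hence infinite temperature. They say nothing about states near the
Fermi sea, about level statistics, or about the fraction of the
determinants within a class that a state occupies. Theorem~\ref{frozen}
concerns finite times and does not assert localization. Heuristic
arguments suggest that slower processes keep the states delocalized over
some range below $U=N^{-3}$~\cite{gmpb,mmta}. For the full ensemble, the
scale $U=N^{-5/2}$ is where the fluctuations $U\sqrt N$ of the Hartree
energy become comparable to the golden--rule width. We expect \eqref{amp}
to fail below this scale, but we have not proved this, and we do not
claim that either threshold is optimal for Theorem~\ref{deloc}.

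In summary, a Gaussian two--body interaction added to independent random
single--particle energies spreads almost all eigenstates to the ergodic
particle--hole distance from every Slater determinant. This holds for
$U\gg N^{-5/2}$ in the full ensemble and for $U\gg N^{-3}$ in the reduced
one. In the same ranges, and for $U\ll N^{-3/2}$, the golden rule is
asymptotically exact at infinite temperature. In the reduced ensemble it
fails when $U$ is smaller than the two--particle one--hole spacing by a
fixed power of $N$.

\end{document}
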